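# Pairwise Voting of Weighted Bayesian Network Classifiers in a High Dimensional Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classifier that compares every pair of classes by a weighted augmented naive Bayes discriminant and chooses the class with the most wins. The weights depend on the pair, so the comparisons can form cycles. We derive the misclassification risk of this vote under *growing dimension asymptotics* and show that, for exchangeable classes, the cycles correct errors. The weights that are optimal for two classes are, unless constant, not optimal for three classes or for many. With many classes the risk of the vote can tend to zero while every pairwise discriminant, however it is weighted, is no better than a coin toss. For rare informative blocks of features we find the sharp boundaries of successful classification. In the sparsest limit, the sample sizes needed by a single comparison, by the best vote with nonnegative weights, and by the best classifier of any kind are in the ratio 4 : 3 : 2. With enough classes, the vote reaches the last boundary if negative weights are allowed.

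## 1 INTRODUCTION

*Naive Bayes* and its augmented versions remain usable when the number of features is comparable to the sample size, because their discriminant is a sum over small independent blocks of features. Pavlenko and von Rosen [15] used this additivity to obtain the limiting misclassification risk in closed form. They then weighted each block by a function of its sample *discriminative power* and found the weight function $w_0$ of minimum risk. Their theory concerns two classes. For more classes they point to Friedman's rule [5], which holds a vote among all the two-class classifiers.

The two proposals interact. Discriminative power refers to a pair of classes, so every pair receives its own weights. It may then happen that class 1 beats class 2, class 2 beats class 3, and class 3 beats class 1. This raises the following question: How accurate is the vote, and how should the weights be chosen for it?

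We show that the vote is governed by one quantity that has no role in the two-class theory, namely the variance of a weighted comparison after it has been averaged over the opponent. The rest of the noise is asymptotically independent from one comparison to the next, and counting wins suppresses it. Choosing weights for many classes thereby becomes a deconvolution problem. In two basic models we determine exactly when its solution makes the vote as efficient as the best classifier of any kind.

The effect is largest when the informative blocks are rare. We obtain the sharp boundary for the vote over all nonnegative weight functions. It lies strictly below the two-class boundary, so there is a region in which the vote succeeds although every comparison fails. Plain selection of blocks attains this boundary, whereas $w_0$ in general does not.

## 2 OVERVIEW OF PAIRWISE NETWORK CLASSIFIERS

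There are $\nu$ equally probable classes, with $n$ training observations from each. Given the class, the feature vector $\mathbf x=(\mathbf x_1,\dots,\mathbf x_\kappa)$ consists of $\kappa$ independent blocks. In class $j$ the $i$th block has density $f(\mathbf x_i;\theta_i^j)$ with an $m$-dimensional parameter. Let $\hat\theta_i^j$ be the maximum likelihood estimate, and let $\hat{\mathcal J}_i^{jk}$ be the sum of the two Kullback-Leibler divergences between the fitted densities of classes $j$ and $k$. The weighted discriminant of [15] for this pair is

$$\mathcal D_w^{jk}(\mathbf x)=\sum_{i=1}^\kappa w\Big(\frac{n\hat{\mathcal J}_i^{jk}}2\Big)\ln\frac{f(\mathbf x_i;\hat\theta_i^j)}{f(\mathbf x_i;\hat\theta_i^k)}. \qquad (1)$$

Class $j$ wins against class $k$ if $\mathcal D_w^{jk}>0$. The *vote* chooses the class with the most wins and breaks ties uniformly at random. We denote by $W$ the bounded Borel functions on $[0,\infty)$ that are continuous almost everywhere and not almost everywhere zero. Its nonnegative members, the kind of weights used in [15], form $W_+$.

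If $w$ is constant, (1) is a difference of two class scores. The true class must then win all its comparisons, and the risk of the vote is at least the two-class risk. The same holds whenever one set of weights or selected features serves all pairs.

Pairwise classification was developed in [5,7]. Fürnkranz [6] observed experimentally that it behaves like an ensemble method, with a gain that grows with the number of classes. Theoretical work bounds the multi-class error by the binary losses [2], or postulates a noise model for the binary decisions [12,17]. Here the joint law of the comparisons is derived from the training procedure, and it depends on $w$.

In high dimensions, consistency of pairwise feature screening is proved in [14]. Abramovich and Pensky [1] showed that many classes can help when all of them are pooled to select the features, and Moryoussef and Kipnis [13] found the sharp boundary for such pooled selection. In (1) nothing is pooled, since each discriminant sees two training samples only. The two-class boundary for rare and weak features is due to [4,10,11], and it will serve as our benchmark.

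## 3 HIGH-DIMENSIONAL FRAMEWORK FOR SEVERAL CLASSES

We let $n\to\infty$ with $\kappa/n\to\rho\in(0,\infty)$, keeping $m$ and $\nu$ fixed. The block densities belong to a regular minimal exponential family with natural parameter $\theta$ and Fisher information $I(\theta)$. This covers discrete blocks, and Gaussian blocks with unknown means and covariances. As in [15], the discriminative power of a block is of order one, so we write

$$\theta_i^j=\theta_i+n^{-1/2}I(\theta_i)^{-1/2}\beta_i^j .$$

The unknown base points $\theta_i$ lie in a fixed compact subset of the parameter space.

Each block independently receives a *type* $\tau$ from a finite set, with probabilities $\pi_\tau>0$. Given the type, $\beta_i^1,\dots,\beta_i^\nu$ are independent with a spherically symmetric law $G_\tau$, which is Gaussian or has bounded support. We assume $\mathsf E|\beta_i^j|^2>0$. A vector $\beta_i^j$ longer than $\ln n$ is replaced by zero, and the probability that this ever happens tends to zero.

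The risk is averaged over the $\beta_i^j$, the training data and the new observation. Its limit for the vote is denoted by $\mathcal R_\nu(w)$. **All other limits in this paper are taken after $n\to\infty$.** By symmetry we may suppose that $\mathbf x$ comes from class 1.

For a generic block put $Y^j=\beta^j+Z^j$, with independent $Z^j\sim\mathcal N_m(0,I)$. Let $p_\tau$ be the density of $Y^j$ given $\tau$, and $\varphi_v$ the density of $\mathcal N_m(0,vI)$. To a weight function we attach the vector fields

$$\eta(d)=w(|d|^2/2)\,d,\qquad \bar\eta_\tau=\eta*p_\tau ,$$

and the three moments

$$A=\mathsf E\langle\beta^1,\eta(Y^1-Y^2)\rangle,\quad V=\mathsf E|\eta(Y^1-Y^2)|^2,\quad B=\mathsf E|\bar\eta_\tau(Y^1)|^2. \qquad (2)$$

The mean and variance found in [15] are $\rho A$ and $\rho V$. The new quantity is $B$, the second moment of the Hoeffding projection [9]. Expanding the square gives

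$$V-2B=\mathsf E\,|\eta(Y^1-Y^2)-\bar\eta_\tau(Y^1)+\bar\eta_\tau(Y^2)|^2\ge0 .$$

Equality means that the increments of the smooth field $\bar\eta_\tau$ do not depend on the starting point and are given by $\eta$. Thus $V=2B$ exactly when $\eta$ is linear, that is, when $w$ is almost everywhere constant.

We now find the joint law of the discriminants. Let $S_i$ be the sufficient statistic of block $i$, standardized at $\theta_i$. In the corresponding local parameter $\lambda$ the density is

$$f_i(\cdot\,;\lambda)=e^{\langle\lambda,S_i\rangle-\psi_i(\lambda)}f_i(\cdot\,;0),\qquad \psi_i(\lambda)=\tfrac12|\lambda|^2+O(|\lambda|^3).$$

The expansion may be differentiated twice, and $S_i$ has an exponential moment, both uniformly in $i$ and in small $\lambda$.

Let $Y_i^j$ be $\sqrt n$ times the sample mean of $S_i$ in class $j$. By Bernstein's inequality, all $|Y_i^j|\le2\ln n$ with probability tending to one. On this event the estimates exist, and with errors $O(n^{-1/2}\ln^3n)$ we have $\sqrt n\,\hat\lambda_i^j=Y_i^j$ and $n\hat{\mathcal J}_i^{jk}=|Y_i^j-Y_i^k|^2$.

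Condition on the parameters and the training data. Up to errors $O(n^{-3/2}\ln^3n)$, the logarithm in (1) has mean

$$n^{-1}\big\langle Y_i^j-Y_i^k,\ \beta_i^1-\tfrac12(Y_i^j+Y_i^k)\big\rangle ,$$

and its covariance with the logarithm for the pair $(j',k')$ is $n^{-1}\langle Y_i^j-Y_i^k,Y_i^{j'}-Y_i^{k'}\rangle$. Its third absolute central moment is $O(n^{-3/2}\ln^3n)$, so Liapunov's theorem applies to the sums (1).

Unconditionally, the vectors $(\beta_i^j,Y_i^j)_j$ are independent over $i$, have bounded fourth moments, and converge in law to $(\beta^j,Y^j)_j$ uniformly in $i$. The function $w$ is almost surely continuous at the limiting argument. By Chebyshev's inequality, the conditional means and covariances of the sums therefore converge in probability to $\rho$ times the corresponding expectations.

In the mean, the term containing $Y^j+Y^k$ has expectation zero, since it changes sign when $j$ and $k$ are exchanged. So $\mathcal D_w^{1k}$ has limiting mean $\rho A$, and pairs without class 1 have mean zero. The variance is $\rho V$, the covariance of the pairs $(j,k)$ and $(j,k')$ is $\rho B$, and disjoint pairs are uncorrelated. These are the moments of $\sqrt\rho\,X^{jk}$, where

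$$X^{jk}=\xi_j-\xi_k+\sqrt{V-2B}\;\zeta_{jk},\qquad \xi_j=\sqrt\rho\,A\,\mathbf 1_{\{j=1\}}+\sqrt B\,\zeta_j, \qquad (3)$$

and the $\zeta_j$ and $\zeta_{jk}=-\zeta_{kj}$, $j<k$, are independent standard normal variables. Gaussian tournaments with this covariance pattern also arise for random dice and elections [8].

Two lower bounds will be needed. Put

$$\Psi_\nu(b)=\Pr\Big(b+\zeta_1<\max_{2\le k\le\nu}\zeta_k\Big),\qquad Q_\nu(w)=\frac{A^2}{B+(V-2B)/\nu}.$$

The function $\Psi_\nu(b)$ is the Bayes risk for $\nu$ Gaussian shifts whose squared mutual Mahalanobis distances all equal $2b^2$. The means of $(X^{jk})_{j<k}$ under the $\nu$ classes have squared Euclidean distances $2\nu\rho A^2$. They are eigenvectors of the covariance matrix with eigenvalue $\nu B+V-2B$. Hence no rule based on (3) has risk below $\Psi_\nu(\sqrt{\rho Q_\nu})$.

For an arbitrary classifier, reveal the base points and the types. The $\beta_i^j$ are then independent a posteriori, with likelihoods $\exp\{\langle\beta,Y_i^j\rangle-|\beta|^2/2+o(1)\}$. Their posterior means $\hat\beta_i^j$ have bounded fourth moments, and as functions of $Y_i^j$ they converge locally uniformly to

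$$\delta_\tau(y)=\mathsf E[\beta^1\mid Y^1=y,\tau].$$

The predictive density of a block agrees with $f_i(\cdot\,;\hat\beta_i^j/\sqrt n)$ to first order in $\lambda$, so their $\chi^2$ divergence is $O(n^{-2}\ln^4n)$. The products over all blocks thus differ by $o(1)$ in total variation.

The log likelihood ratios of the products of the $f_i(\cdot\,;\hat\beta_i^j/\sqrt n)$ are covered by the calculation above, with $w=1$ and with $\hat\beta$ in place of both $Y$ and $\beta$. It gives (3) with $A=B=V/2=Q^*$, where $Q^*=\mathsf E|\delta_\tau(Y^1)|^2$. We have proved the following.

**Theorem 1:** *For $w\in W$, the discriminants $\mathcal D_w^{jk}/\sqrt\rho$ converge jointly in law to (3), and $\mathcal R_\nu(w)$ is the risk of the vote in that tournament. For $\nu\ge3$, cycles have positive limiting probability unless $w$ is almost everywhere constant. Moreover,*

$$\mathcal R_\nu(w)\ge\Psi_\nu\big(\sqrt{\rho Q_\nu(w)}\big),$$

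*and no classifier of any kind has limiting risk below $\Psi_\nu(\sqrt{\rho Q^*})$.*

Write $M=\sqrt{2\ln\nu}$. We record two properties of $\Psi_\nu$:

$$\sup_b|\Psi_\nu(b)-\Phi(M-b)|\to0\ \ (\nu\to\infty),\qquad 1-\Psi_\nu(b)\le\frac{e^{bM}}\nu\ \ (0\le b\le M). \qquad (4)$$

The first holds because $\max_k\zeta_k-M\to0$ in probability. For the second, write $1-\Psi_\nu(b)=\nu^{-1}\mathsf Ee^{b\max_k\zeta_k-b^2/2}$ and use Jensen's inequality with $\mathsf Ee^{M\max_k\zeta_k}\le e^{M^2}$.

## 4 WEIGHTING THE PAIRWISE VOTE

In this section $A>0$, which implies $B>0$. The two-class risk is $\Phi(-a)$ with $a=A\sqrt{\rho/V}$. Let

$$\eta_0(d)=\mathsf E[\beta^1-\beta^2\mid Y^1-Y^2=d].$$

Since $A=\frac12\mathsf E\langle\eta_0,\eta\rangle$, the value of $a$ is largest at $\eta=\eta_0$. The corresponding weight function is the $w_0$ of [15], and it is positive, continuous and bounded.

We begin with three classes. Put $c=B/V\le\frac12$ and $s_{jk}=\operatorname{sgn}X^{jk}$. Class 1 is chosen if it wins twice, and with probability $1/3$ if there is a cycle. Hence

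$$1-\mathcal R_3=\mathsf E\Big[\tfrac14(1+s_{12})(1+s_{13})+\tfrac1{12}(1-s_{12}s_{13}-s_{21}s_{23}-s_{31}s_{32})\Big],$$

which equals $\Phi(a)-\frac16+\frac16(\mathsf Es_{12}s_{13}-\mathsf Es_{21}s_{23})$.

The two products involve normal pairs with unit variances and correlation $c$, and with means $(a,a)$ and $(-a,0)$. By Plackett's identity [16], the derivative in $c$ of such an expectation is four times the density of the pair at the origin. Therefore

$$\frac{\partial\mathcal R_3}{\partial c}=\frac{e^{-a^2/(2-2c^2)}-e^{-a^2/(1+c)}}{3\pi\sqrt{1-c^2}}>0\qquad\text{for }c<\tfrac12 . \qquad (5)$$

For a given two-class risk, the transitive case $c=\frac12$ is thus the worst. Its risk is $\Psi_3(\sqrt2\,a)$.

Suppose now that $w_0$ is not constant, and perturb it to $w_0-t$. With $C=\frac12\mathsf E\langle\eta_0(Y^1-Y^2),Y^1-Y^2\rangle>0$, the derivatives at $t=0$ are $V'=-4C$ and $B'=-2C$. Hence

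$$c'=-2C(V-2B)/V^2<0 .$$

The sign persists for the perturbation $w_0-t\mathbf 1_{[0,u_0]}$ with $u_0$ large, which lies in $W_+$ for small $t$. Also $a'=0$, because $w_0$ maximizes $a$. So the perturbation lowers $\mathcal R_3$ and raises $A^2/B=a^2/(\rho c)$.

**Theorem 2:** *For three classes, $\mathcal R_3(w)\le\Psi_3(\sqrt2\,a)$, with equality only for constant weights. If $w_0$ is not constant, there is a $w\in W_+$ with*

$$\mathcal R_3(w)<\mathcal R_3(w_0)<\mathcal R_3(1),$$

*and this $w$ also has a larger value of $A^2/B$ than $w_0$.*

Next let $\nu\to\infty$, with $\rho$, $w$ and the $G_\tau$ allowed to vary. Divide (3) by $\sqrt B$, so that the $\xi_j$ have unit variance and $\xi_1$ has mean $A\sqrt{\rho/B}$. Put $s^2=(V-B)/B\ge1$. Given $\xi_j$, class $j$ loses to the classes $k\notin\{1,j\}$ independently, each time with probability $\Phi(-\xi_j/s)$.

Suppose first that $s\le1+M^{-3/2}$. If $\xi_1\ge sM=M+o(1)$, the expected number of losses of class 1 is at most $\nu\Phi(-M)\to0$, and class 1 wins.

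Suppose next that $s>1+M^{-3/2}$, and put

$$\Lambda=(\nu-2)\Phi(-M/s),\qquad z=2\sqrt{(\ln\nu)/\Lambda}.$$

If $s\ge M$, then $\Lambda\ge\nu/9$ for large $\nu$. If $s<M$, the normal tail estimate gives $\Lambda\ge\text{const}\cdot M^{-1}e^{\sqrt M/2}$. In both cases $z\to0$, $\nu z\to\infty$, and

$$6sz\le36s\sqrt{(\ln\nu)/\nu}+o(1).$$

With probability tending to one, $\xi_j\le M$ for all $j\ge2$. By Chernoff's bound, a class with $\xi_j\le M$ has at most $(1-z)\Lambda$ losses with probability at most $e^{-z^2\Lambda/2}=\nu^{-2}$. So with probability tending to one, every wrong class has more than $(1-z)\Lambda$ losses.

The normal hazard rate exceeds $1/2$ on the positive axis. If $\xi_1\ge M+6sz$, the expected number of losses of class 1 is therefore at most

$$\frac{\nu-1}{\nu-2}\,\Lambda e^{-3z}\le(1-2z)\Lambda .$$

By Chebyshev's inequality, the number of losses exceeds $(1-z)\Lambda$ with probability at most $1/(4\ln\nu)$. Otherwise class 1 wins. Together with Theorem 1 and (4), this gives the next result.

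**Theorem 3:** *Let $Q(w)=A^2/B$. As $\nu\to\infty$, uniformly in $\rho$, in the laws $G_\tau$ and in $w\in W$ with $A>0$,*

$$\Phi\big(M-\sqrt{\rho Q}\big)-o(1)\le\mathcal R_\nu(w)\le\Phi\Big(M-\sqrt{\rho Q}+36\sqrt{\frac{V\ln\nu}{B\nu}}\Big)+o(1). \qquad (6)$$

*In particular, for a fixed weight function and a fixed model of the blocks, uniformly in $\rho$,*

$$\mathcal R_\nu(w)=\Phi\Big(\sqrt{2\ln\nu}-\sqrt{\rho\,Q(w)}\Big)+o(1).$$

The two-class variance $V$ has disappeared from the last formula. The risk drops from one to zero as $\rho/\ln\nu$ passes $2/Q(w)$, while no classifier can succeed below $2/Q^*$. It is natural to ask whether the gap can be closed by the choice of $w$.

Call a field *radial* if it is $y$ times a function of $|y|$. Consider the Hilbert space of families $(\mathbf a_\tau)$ of radial fields, with squared norm $\mathsf E|\mathbf a_\tau(Y^1)|^2$. In this space $A=\langle\delta,\bar\eta\rangle$, $B=\|\bar\eta\|^2$ and $Q^*=\|\delta\|^2$. Hence $\sup_WQ=Q^*$ exactly when $\delta$ lies in the closure of the linear space of all $\bar\eta$. Testing against indicators of intervals shows that a family is orthogonal to that space if and only if

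$$\sum_\tau\pi_\tau\,(\mathbf a_\tau p_\tau)*p_\tau=0. \qquad (7)$$

If there is only one type, take Fourier transforms in (7). The transform of $p_\tau$ is real analytic, hence nonzero almost everywhere. So $\mathbf a=0$, and the fields $\bar\eta$ are dense.

A harder case is that of informative blocks shared by all classes, where pooling identifies them more accurately than any pair can. Let there be two types, with $G_0$ concentrated at zero and $G_1=\mathcal N_m(0,\sigma^2I)$. Cancelling the convolution with $\varphi_1$ turns (7) into

$$\pi_0\,\mathbf a_0\varphi_1=-\pi_1(\mathbf a_1p_1)*\varphi_{\sigma^2}. \qquad (8)$$

We use the Cowling-Price form of Hardy's uncertainty principle [3]. With $\hat g(\omega)=\int_{\mathbb R}e^{-i\omega y}g(y)\,dy$, it says that $g=0$ whenever $e^{c_1y^2}g\in L^2$ and $e^{c_2\omega^2}\hat g\in L^\infty$ for positive constants with $c_1c_2\ge1/4$.

Let $g$ be the first coordinate of $\mathbf a_0\varphi_1$, integrated over $y_2,\dots,y_m$. The Cauchy-Schwarz inequality gives the first condition with $c_1=1/4$. Since $\mathbf a_1p_1$ is integrable, (8) gives the second with $c_2=\sigma^2/2$. So $g=0$ if $\sigma^2\ge2$. The Fourier transform of the radial field $\mathbf a_0\varphi_1$ then vanishes on an axis, hence everywhere. Thus $\mathbf a_0=0$, and $\mathbf a_1=0$ by (8).

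If $\sigma^2<2$, take $\mathbf a_1p_1=y\varphi_v$ with $0<v<2-\sigma^2$. Then (8) makes $\mathbf a_0$ a multiple of $y\varphi_{v+\sigma^2}/\varphi_1$, and both fields have finite norm. This family is not orthogonal to $\delta$, because $\delta_0=0$ and $\delta_1$ is a positive multiple of $y$.

**Theorem 4:** *If all blocks have the same type, then $\sup_{w\in W}Q(w)=Q^*$. If each block is either uninformative or has $\beta^j\sim\mathcal N_m(0,\sigma^2I)$, both with positive probability, then $\sup_{w\in W}Q(w)=Q^*$ if and only if $\sigma^2\ge2$.*

Whenever equality holds, training on two classes at a time costs nothing in the critical value of $\rho/\ln\nu$. The weights must however undo a convolution, so they may have to change sign. We next measure what is lost by keeping them nonnegative.

## 5 VOTING ON RARE BLOCKS OF FEATURES

Let there be one type. With probability $1-\varepsilon$ the vector $\beta^j$ is zero, and otherwise it is uniform on the sphere of radius $\mu$. Each class is thus marked by its own small set of blocks. With $\ell=\ln(1/\varepsilon)$ and $\varepsilon\to0$, we put

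$$\mu^2=r\ell,\qquad\rho=\varepsilon^{-\alpha},\qquad\nu=1+\lceil\varepsilon^{-\vartheta}\rceil ,$$

where $r>0$, $1<\alpha<2$ and $\vartheta\ge0$ are fixed. The value $\vartheta=0$ is the two-class problem. For given class densities, multiplying $n$ by a constant multiplies $r$ by that constant and leaves the exponent $\alpha$ unchanged. Critical values of $r$ therefore compare sample sizes. We say that a classifier *succeeds* if its risk tends to zero, and *fails* if it is correct with probability at most $(1+o(1))/\nu$.

To describe the boundaries, put $q=\sqrt r$ and

$$K_v(t)=\min\Big\{\frac{t^2}v,\ 1+\frac{(t-q)^2}v\Big\},\qquad K=\min\{K_3,\ K_4+\vartheta\},$$

$$F(t)=2+\tfrac12(t-q)^2-K(t),\qquad F_*(t)=2+(t-q)^2-K_2(t).$$

Let $e_\vartheta(r)$ and $e_*(r)$ be the minima of $F$ and $F_*$ over $t\ge0$. Rescaling $t$ gives $e_0(r)=e_*(r/2)$. With $x=t-q$ and $L(t)=\min\{t^2/3,\ t^2/4+\vartheta\}$, we can write

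$$F=\max\big\{2+\tfrac12x^2-L(t),\ \ 1+\tfrac12x^2-L(x)\big\}. \qquad (9)$$

The second entry increases strictly with $|x|$, and the minimum of $F$ is attained at some $x\ge0$. Hence $e_\vartheta(0)=2$, and $e_\vartheta(r)=1$ exactly when $r\ge\max\{3,4-4\vartheta\}$. In between, $e_\vartheta$ is continuous and strictly decreasing, as one sees by raising $q$ with $t$ fixed if $x>0$, and with $x=0$ otherwise.

The equations $e_\vartheta(r)=\alpha$ and $e_*(r)=\alpha$ therefore have unique roots $r_\vartheta$ and $r_*$, both below 4, and $r_0=2r_*$.

The minimizer of $F_*$ is $t=2q$ for $r\le2/3$, and $t=(2+r)/(2q)$ for $2/3\le r\le2$. The minima are $2-r$ and $1+(2-r)^2/(8r)$, so

$$r_*=\begin{cases}2(\sqrt\alpha-\sqrt{\alpha-1})^2,&\alpha\le4/3,\\ 2-\alpha,&\alpha\ge4/3.\end{cases} \qquad (10)$$

This is the boundary of [4,10,11] in our parametrization.

If $L(t)$ is replaced by $t^2/3$, the minimizer of (9) is $t=3q$ for $r\le3/5$, and $t=(3+r)/(2q)$ for $3/5\le r\le3$. The minima are $2-r$ and $1+(3-r)^2/(24r)$. Both minimizers have $t^2\le27/5$, so the replacement does not change the minimum when $\vartheta\ge9/20$. For such $\vartheta$,

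$$r_\vartheta=\begin{cases}3(\sqrt{2\alpha-1}-\sqrt{2\alpha-2})^2,&\alpha\le7/5,\\ 2-\alpha,&\alpha\ge7/5.\end{cases} \qquad (11)$$

Finally, $r_\vartheta<r_0$ for every $\vartheta>0$. Indeed, for $r<4$ the minimizer at $\vartheta=0$ has $x>0$, and there both entries of (9) decrease when $\vartheta$ becomes positive.

**Theorem 5:** *In the model of rare blocks, for every $m$, the following holds as $\varepsilon\to0$.*

1. *If $r>r_\vartheta$, the vote succeeds with a selection weight $w(u)=\mathbf 1_{\{u\ge u_\varepsilon\}}$. If $r<r_\vartheta$, it fails uniformly over $w\in W_+$.*
2. *If $r<r_0=2r_*$, the two-class risk is at least $1/2-o(1)$, uniformly over $w\in W$.*
3. *If $r<r_*$, every classifier fails. If $r>r_*$ and $\vartheta$ exceeds a constant depending on $r$ and $\alpha$, the vote succeeds with suitable $w\in W$.*
4. *If $4/3\le r<4$ and $\alpha<1+(4-r)^2/(24r)$, the vote with the weights $w_0$ fails for every $\vartheta$.*

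*As $\alpha\downarrow1$, the boundaries $r_0$, $r_\vartheta$ and $r_*$ tend to $4$, $\max\{3,4-4\vartheta\}$ and $2$.*

**Proof:** The last sentence follows from the description of the boundaries above. We write $\lesssim$ for an inequality up to a factor $\varepsilon^{-o(1)}$ that does not depend on $w$. Powers of $\ell$ and factors $e^{O(\sqrt\ell)}$ are absorbed in it.

Put $U=B+V/\nu$, so that $Q_\nu\le2A^2/U$. By Theorem 1 and (4), the vote fails if $\rho A^2/U$ is bounded by a positive power of $\varepsilon$. By (6), or by the formula $\Phi(-a)$ when $\vartheta=0$, it succeeds if $A>0$ and $\rho A^2/U$ exceeds a negative power of $\varepsilon$. So it suffices to find the exponent of $A^2/U$.

*A kernel estimate.* For $1\le v\le2$, the field $\eta*\varphi_v$ is radial. Its outward component at radius $s$ is

$$R_v(s)=e^{-s^2/2v}\int w\,d_1\sinh(sd_1/v)\,\varphi_v(d)\,\mathrm dd ,$$

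where $w$ stands for $w(|d|^2/2)$. For $w\ge0$ there are positive constants, depending only on $m$, such that

$$c_m\,s\int\frac{w|d|^2e^{-(s-|d|)^2/2v}}{(1+s|d|)^m}\,\mathrm dd\ \le\ R_v(s)\ \le\ C_m\,s\int w|d|^2e^{-(s-|d|)^2/2v}\,\mathrm dd. \qquad (12)$$

This follows from $ye^y/(1+2y)\le\sinh y\le ye^y$ for $y\ge0$. For the lower bound, keep on each sphere only the cap $d_1/|d|\ge1-1/(2+2s|d|)$. With $\Delta=\beta^1-\beta^2$ we also have

$$A=\tfrac12\mathsf E\big[\,|\Delta|\,R_2(|\Delta|)\,\big]. \qquad (13)$$

With probability $2\varepsilon(1-\varepsilon)$ exactly one of $\beta^1,\beta^2$ is nonzero, and then $|\Delta|=\mu$. With probability $\varepsilon^2$ both are nonzero, and then $|\Delta|\le2\mu$.

*Upper bound for nonnegative weights.* Let $r<4$ and $w\in W_+$. We show that $A^2/U\lesssim\varepsilon^{e_\vartheta(r)}$.

By the Cauchy-Schwarz inequality, the squared contribution to $A$ of the region $|d|\ge T\sqrt\ell$ is at most $\mu^2V\Pr(|Y^1-Y^2|\ge T\sqrt\ell)$. For a large constant $T$ this is at most $\varepsilon^2U$, which suffices because $e_\vartheta\le2$.

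Divide the remaining ball into $O(\sqrt\ell)$ shells $t\sqrt\ell\le|d|<t\sqrt\ell+1$. It is enough to treat one shell. Let $N$ be the integral of $w|d|^2$ over it. By (12) and (13), its contribution to $A$ is

$$\lesssim N\big(\varepsilon^{1+(t-q)^2/4}+\varepsilon^{2+(t-2q)_+^2/4}\big). \qquad (14)$$

We need lower bounds for $V$ and $B$ in terms of $N$. A nonzero $\beta$ falls within distance one of a given point of its sphere with conditional probability $\gtrsim1$. Consequently the density $p$ of $Y^1$ is $\gtrsim\varepsilon^{K_2(s)}$ at radius $s\sqrt\ell+O(1)$, uniformly for bounded $s$. In the same way, the density of $Y^1-Y^2$ on our shell is $\gtrsim\varepsilon^{K_4(t)}$, and also $\gtrsim\varepsilon^{1+K_4(t-q)}$ if $t\ge q$. By the Cauchy-Schwarz inequality, $V$ is $\gtrsim N^2$ times either of these quantities.

For $B$ we must exclude cancellation. The outward component of $\bar\eta(y)$ is

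$$\mathsf E\big[R_1(|y-\beta|)\cos\angle(y,y-\beta)\big]=P_+(y)-P_-(y),$$

where the two terms collect the positive and the negative cosines. A negative cosine requires $\langle y,\beta\rangle>|y|^2$, and hence $\beta\ne0$ and $|y-\beta|<\mu$. By Jensen's inequality and $p\le\varphi_1(0)$,

$$\int P_-^2\,p\ \le\ \varepsilon^2\varphi_1(0)\int_{|y|\le\mu}R_1(|y|)^2\,\mathrm dy\ \le\ \varepsilon^{2-r/2}\int R_1^2\,\varphi_1 .$$

Since $P_+\ge(1-\varepsilon)R_1$, $p\ge(1-\varepsilon)\varphi_1$ and $r<4$, the right side is $o(\int P_+^2p)$. Therefore $B\gtrsim\int P_+^2p$.

Now let $s\sqrt\ell+1\le|y|\le s\sqrt\ell+2$. By (12), the event $\beta=0$ gives $P_+(y)\gtrsim N\varepsilon^{(s-t)^2/2}$. The vectors $\beta$ within distance one of $-\mu y/|y|$ give $P_+(y)\gtrsim N\varepsilon^{1+(s+q-t)^2/2}$. We choose $s$ by means of the identity

$$\min_{s\ge0}\{(s-t)^2+K_2(s)\}=K_3(t),\qquad t\ge0.$$

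This yields $B\gtrsim N^2\varepsilon^{K_3(t)}$, and also $B\gtrsim N^2\varepsilon^{2+K_3(t-q)}$ if $t\ge q$. Combining the bounds for $V$ and $B$,

$$U\gtrsim N^2\varepsilon^{K(t)},\qquad\text{and}\qquad U\gtrsim N^2\varepsilon^{2+K(t-q)}\ \text{ if }t\ge q .$$

The square of the first term in (14) is thus $\lesssim U\varepsilon^{F(t)}$. If $t\le2q$, the second term is smaller than the first, because $(t-q)^2\le r<4$. If $t>2q$, its square is $\lesssim U\varepsilon^{F(t-q)}$. This proves the upper bound, and with it the failure in part 1. Part 2 is the case $\vartheta=0$, since the two-class optimum over $W$ is attained at $w_0\in W_+$.

*Success of selection.* Let $t\ge q$ and $0<h\le1$. Let $g(d)=d$ on the region $|d|\ge t\sqrt\ell$, or only on its innermost shell of width one, and let $g=0$ elsewhere. We bound the values that $A$ and $B$ take when $\eta*\varphi_1$ is replaced by $g*\varphi_h$. Selection, $\eta=g$, is the case $h=1$. The bounds are

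$$A\gtrsim\varepsilon^{1+(t-q)^2/(2+2h)},\qquad B\lesssim\varepsilon^{K_{2+h}(t)}+\varepsilon^2. \qquad (15)$$

The first follows from (12) and (13), with variance $1+h$ in place of 2.

For the second, the part of $\bar\eta$ due to $\beta^2\ne0$ has squared norm $\lesssim\varepsilon^2$, because $|g(d)|\le|d|$. The other part has squared norm at most $\mathsf E\langle g(\beta^1+\Xi^2),g(\beta^1+\Xi^3)\rangle$, where $\Xi^j=Z^1+\sqrt h\,Z^j$. The integrand vanishes unless both $|\Xi^2|$ and $|\Xi^3|$ are at least $t\sqrt\ell-|\beta^1|$. The covariance matrix of $(\Xi^2,\Xi^3)$ has largest eigenvalue $2+h$, so given $\beta^1$ this event has probability

$$\lesssim\exp\{-(t\sqrt\ell-|\beta^1|)^2/(2+h)\}.$$

Hölder's inequality absorbs the polynomial growth of the integrand, and (15) follows.

For $\eta=g$, a Gaussian tail bound also gives $V\lesssim\varepsilon^{K_4(t)}+\varepsilon^2$. Hence $A^2/U\gtrsim\varepsilon^{F(t)}$, provided that $K(t)\le2$.

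We check this proviso at a minimizer of $F$. If $x=0$, then $K\le1$. If $x>0$, the first entry of (9) must be at least the second, and its left derivative must be nonpositive. Otherwise a smaller $x$ would do better. The first condition says that $K(t)=L(t)\le1+L(x)$. The second says that either $L(t)=t^2/3$ and $x\le2t/3$, or $x\le t/2$. In both cases $L(x)\le\frac49L(t)$, so $K(t)\le9/5$. Part 1 is proved.

*Arbitrary classifiers and signed weights.* We have $|\delta(y)|\,p(y)\le\mu\varepsilon e^{-(|y|-\mu)^2/2}$. At radius $t\sqrt\ell$ with $t\le T$, this gives $|\delta|^2p\lesssim\varepsilon^{F_*(t)}$. The exterior region is negligible for large $T$, because $|\delta|\le\mu$. So $Q^*\lesssim\varepsilon^{e_*(r)}$, and by Theorem 1 and (4) every classifier fails when $r<r_*$.

Let $r>r_*$ and let $t\ge q$ minimize $F_*$, so that $(t-q)^2\le2/3$ and $K_2(t)\le4/3$. Take $g$ supported on one shell, and define $\eta$ by its Fourier transform,

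$$\hat\eta(\omega)=\hat g(\omega)\,e^{(1-h)|\omega|^2/2}\,\mathbf 1_{\{|\omega|^2\le2\ell/h\}}.$$

This is a smooth real radial field with bounded derivative, so it comes from some $w\in W$. Since $\sup|\hat g|\lesssim1$, Fourier inversion gives

$$\sup|\eta|\lesssim\varepsilon^{-1/h},\qquad\sup|\eta*\varphi_1-g*\varphi_h|\lesssim\varepsilon .$$

The second error changes $A$ by $\lesssim\varepsilon^2$ and $\sqrt B$ by $\lesssim\varepsilon$, so (15) remains valid. If $\vartheta\ge2+2/h$, then $V/\nu\lesssim\varepsilon^2$. Hence

$$A^2/U\gtrsim\varepsilon^{\,2+(t-q)^2/(1+h)-K_{2+h}(t)}.$$

As $h\to0$ the exponent tends to $e_*(r)<\alpha$. A small fixed $h$ proves part 3.

*The two-class optimal weights.* Let $4/3\le r<4$, $x=(4-r)/(2q)$ and $t=q+x$. Then $e_0(r)=t^2/4=1+x^2/4\le4/3$. For $w_0$ we have $V=2A$, so the upper bound with $\vartheta=0$ gives $A\lesssim\varepsilon^{1+x^2/4}$.

On the shell at $t$, the density of $Y^1-Y^2$ is $\lesssim\varepsilon^{1+x^2/4}$. Its product with $\eta_0(d)$ is $\mathsf E[\Delta\,\varphi_2(d-\Delta)]$. The outward component of this product is $\gtrsim\varepsilon^{1+x^2/4}$, by (12) with the law of $\Delta$ in place of $w\,\mathrm dd$. Thus $N\gtrsim1$, and $B\gtrsim\varepsilon^{K_3(t)}\ge\varepsilon^{1+x^2/3}$. It follows that $A^2/U\lesssim\varepsilon^{1+x^2/6}$, which proves part 4. ∎

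**Example:** Take $\alpha=3/2$ and $\vartheta=1/2$. By (10) and (11), $r_*=r_\vartheta=1/2$ and $r_0=1$. For $1/2<r<1$, no weighting makes the comparison of the true class with a given rival better than a coin toss. Yet with pairwise selection of blocks, the true class wins the vote with probability tending to one. The unweighted classifier fails for every $r$, since $Q_\nu(1)=(\varepsilon\mu^2)^2/(m+\varepsilon\mu^2)$.

Take instead $3<r<4$, $\vartheta\ge1/4$ and $\alpha$ close to one. Then the vote with the two-class optimal weights $w_0$ fails, while the vote with selection succeeds.

The constants 4, 3 and 2 can be read from the Gaussian tails in the proof. An uninformative block crosses a threshold $y$ in one comparison with probability about $e^{-y^2/4}$. Such a crossing contributes to $B$ only if it recurs against a second opponent, which has probability about $e^{-y^2/3}$. Signed weights remove the opponent's noise altogether, which leaves $e^{-y^2/2}$.

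## 6 Conclusions and scope for the future

We derived the limiting law of all the weighted pairwise discriminants of an augmented naive Bayes classifier, and from it the risk of the vote. Weights that depend on the pair make the comparisons intransitive, and the vote uses this to average out estimation noise. Its accuracy cannot be inferred from the two-class risk, and with many classes its weights should maximize $A^2/B$ in place of $A^2/V$.

The results assume exchangeable classes with spherically symmetric deviations, and the number of classes grows only after the limit in $n$. As in [15], the weights may depend on the distribution of the deviations. It would be useful to treat classes with a hierarchical structure, and to choose the weights from the data.

Two further questions remain open. We proved the monotonicity (5) for three classes, and Theorem 3 gives its counterpart as $\nu\to\infty$, but we do not know whether it holds for every $\nu$. Also, our signed weights need more and more classes as $r$ approaches $r_*$, and we have not found their exact boundary for a given $\vartheta$.
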